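# One Short of Full Spark: 2-D Fourier Sampling on Grids with Large Prime Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the largest spark attainable by $m$ rows of the 2-D DFT matrix of an $N\times N$ image, when $m$ exceeds an absolute constant and every prime factor of $N$ exceeds $m^{5m^2}$. It is exactly $m$, one less than full spark. Hence, for large $k$ and on grids whose prime factors are large enough in terms of $k$, exactly $2k+1$ fixed DFT samples are needed to identify every $k$-sparse image. In dimension $d$, under a similar condition on $N$, the best spark is within $165d^5$ of full for every $m\ge d$. Some condition on the factors of $N$ is necessary: if $k$ and $N\ge 2k$ are powers of two, at least $4k-1$ samples are needed in two dimensions.**

***Index Terms*—Full spark, two dimensional DFT, compressed sensing, Chebotarëv's theorem, vanishing subsums**

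## I. Introduction

This paper asks how close a set of rows of the 2-D DFT matrix can come to full spark. The spark of a matrix is the size of its smallest dependent set of columns. With $m$ rows it is at most $m+1$, and is then called full. A matrix distinguishes all $k$-sparse vectors exactly when its spark exceeds $2k$ [2]. In one dimension consecutive DFT rows have full spark, so $2k$ samples suffice.

Biswas, Dasgupta, Jacob and Mudumbai [1] studied two patterns for an $N\times N$ image. A rectangular grid has no more spark than its undersampled 1-D factors. A line of reduced slope $L/M$ can have full spark only if $M\ge N$, which places the samples on a frequency grid at least $N$ times finer than that of the DFT. Tang [3, Lemma 3.2] then showed that no pattern of $2\le m\le N$ points on the DFT grid has full spark. These results leave open how much spark must be lost by staying on that grid.

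We show that the loss can be a single unit. There is an absolute constant $m_0$ such that, if $m\ge m_0$ and all prime factors of $N$ exceed $m^{5m^2}$, then some $m$ rows have spark exactly $m$. By Tang's result this cannot be improved. For prime $N$, a random pattern succeeds with probability at least $1-m^{5m^2}/N$. In dimension $d$, again for $N$ with large prime factors, the least possible loss lies between $d-1$ and $165d^5$ for all $m\ge d$.

The constant $m_0$ is effective but very large. The results concern uniqueness, and we make no claim about conditioning or fast decoding.

Section II reviews earlier bounds and Section III fixes notation. Section IV gives the upper bounds. Sections V and VI contain the main argument, which is carried out for generic real frequencies. Section VII transfers it to the DFT grid and states the main theorem. Section VIII concludes.

## II. Background

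By Chebotarëv's theorem, no minor of a 1-D DFT matrix of prime order vanishes [4]. Full spark row sets of prime power order are characterized in [5].

In several dimensions, patterns of large spark are the zero-test sets for sparse character sums of Dress and Grabmeier [6]. The hyperbolic cross gives spark greater than $k$ with $O(k\log^{d-1}k)$ samples, whatever the grid [7], [8, Theorem 9]. For prime $N$ there are also the uncertainty inequalities of Meshulam [9] and of Biró and Lev [10]. By [9], the 2-D DFT of a nonzero $k$-sparse image has at most $(k-1)N$ zeros. For very large $N$, a union bound over supports turns this into a spark of about $m/3$ for $m$ random rows. We know of no earlier construction that stays within a constant of full spark as $m$ grows with $m\le N$.

The difficulty is that a support is chosen after the samples, and its $2k$ coordinates can be tuned to them. We show that two redundant samples already overdetermine the support, unless the DFT sum at one of them has a vanishing proper subsum. Most of the work goes into proving that, for a minimal dependent set of columns, only boundedly many samples have such subsums.

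## III. Notation and Preliminaries

Throughout, $d\ge2$, $N>1$, $\omega=\exp(2\pi\sqrt{-1}/N)$ and $[m]=\{1,\dots,m\}$. For $S=\{\boldsymbol k_1,\dots,\boldsymbol k_m\}\subset\mathbb Z_N^d$, put
$$\boldsymbol W_N^{(d)}(S)=\big[\omega^{\boldsymbol k_i^\top\boldsymbol n}\big]_{i\in[m],\ \boldsymbol n\in\mathbb Z_N^d}.$$
Let $\sigma_d(m,N)$ be the largest spark of such a matrix.

We also use a formal version of this matrix. Consider the ring of finite sums $\sum a_\gamma z^\gamma$ with complex coefficients and real exponents, and let $\mathbb K$ be its field of fractions. The degree of a nonzero sum is its largest exponent, and $\deg(f/g)=\deg f-\deg g$. If nonzero elements of $\mathbb K$ add up to zero, their largest degree occurs at least twice.

Points $s_1,\dots,s_m\in\mathbb R^d$ are *generic* if their $dm$ coordinates are algebraically independent over $\mathbb Q$. The $s_i$ always denote generic points. For $I\subset[m]$ and finite $E\subset\mathbb R^d$, define the matrix over $\mathbb K$
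$$\boldsymbol G(I,E)=\big[z^{s_i^\top t}\big]_{i\in I,\ t\in E}.$$
The set $E$ is arbitrary and may depend on the $s_i$. Translating $E$ only rescales the rows.

*Lemma 3.1:* If $\boldsymbol G(I,E)$ has dependent columns and rank $h$, then $|I|\le(d+1)h$.

*Proof:* Assume $I\neq\emptyset$. Take a dependency with nonzero coefficients $c_t$ on at most $h+1$ columns. After translating and scaling, one of these columns is $t=0$, with $c_0=1$. The coordinates of these $t$ and the numbers $\deg c_t$ generate a field $F$ of transcendence degree at most $(d+1)h$.

Comparing degrees in row $i$ gives $s_i^\top(t-t')=\deg c_{t'}-\deg c_t$ for some $t\ne t'$. So each $s_i$, $i\in I$, lies on a hyperplane defined over $F$. Counting transcendence degrees gives $d|I|\le(d+1)h+(d-1)|I|$. ■

## IV. Upper bounds on spark

The first theorem extends Tang's observation [3] that two rows coincide on a line of columns.

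*Theorem 4.1:*

(i) If $d\le m\le N$, then $\sigma_d(m,N)\le m+2-d$.

(ii) Let $m\ge2$ and $Q\ge N$. Suppose that $m$ rows of $\boldsymbol W_Q^{(2)}$, restricted to the columns $\{0,\dots,N-1\}^2$, have full spark. Then $Q\ge N^2/(m-1)$.

*Proof:* (i) The $d-1$ congruences $(\boldsymbol k_i-\boldsymbol k_1)^\top\boldsymbol n\equiv0$, $2\le i\le d$, have at least $N$ solutions. On these columns the first $d$ rows coincide, so any $m+2-d$ of the columns are dependent.

(ii) If $N^2>(m-1)Q$, then $(\boldsymbol k_1-\boldsymbol k_2)^\top\boldsymbol n$ is constant modulo $Q$ on some $m$ columns. The resulting square matrix has two proportional rows. ■

On power-of-two grids the loss can be about half the spark. The proof uses the familiar obstruction of an unsampled coset, as in [11]. The bound is analogous to that for affine blocking sets [12].

*Theorem 4.2:* Let $K\le N$ be powers of two. If $S\subset\mathbb Z_N^2$ and $|S|\le2K-2$, then $\boldsymbol W_N^{(2)}(S)$ has spark at most $K$.

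*Proof:* Write $K=2^j$. We show for $0\le i\le j$ that some coset of a subgroup $H$ of index $2^i$ holds at most $2^{j-i+1}-2$ points of $S$. The case $i=0$ is the hypothesis.

Suppose the claim holds for some $i<j$. Since $|H|>N$, the group $H$ is not cyclic, so it maps onto $\mathbb Z_2^2$. This divides the coset into four parts, any two of which form a coset of index $2^{i+1}$. The parts hold at most $4a+2$ points in all, where $a=2^{j-i-1}-1$. The two lightest hold at most $2a$, since otherwise each of the other two holds at least $a+1$. This completes the induction.

For $i=j$ we obtain a coset $\boldsymbol g+H$ that misses $S$. Take the vector equal to $\omega^{-\boldsymbol g^\top\boldsymbol n}$ on the annihilator of $H$ and zero elsewhere. It has $K$ nonzero entries, and its DFT vanishes outside $\boldsymbol g+H$. ■

Taking $K=2k$ shows that at least $4k-1$ samples are needed when $k$ and $N\ge2k$ are powers of two.

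## V. Spark for generic frequencies

Call $T\subset\mathbb R^d$ a *circuit* for $s_1,\dots,s_m$, $m\ge1$, if the columns of $\boldsymbol G([m],T)$ are minimally dependent. Write $\ell=|T|\ge2$. The rank is $\ell-1$, and there is a null vector $c$ with no zero entry. The *defect* of the circuit is
$$\nu=m+1-\ell\ge0 .$$
Our aim is to bound $\nu$ in terms of $d$ alone.

Row $i$ gives the equation $\sum_{t\in T}c_tz^{s_i^\top t}=0$. For each $i$, fix a partition of $T$ into minimal nonempty sets over which this sum vanishes. Call these sets the *blocks* of row $i$. Each block has at least two elements. A row is *split* if it has more than one block.

A *piece* of row $i$ is the vector that agrees with the row on one of its blocks and is zero elsewhere. Let $R_i$ be the span of the pieces of row $i$, and put
$$R_I=\sum_{i\in I}R_i,\qquad \rho(I)=\dim R_I .$$
The space $R_I$ contains the rows indexed by $I$ and annihilates $c$. Hence $\rho([m])=\ell-1$.

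A set $J\subset[m]$ is *removable* if $\rho([m]\setminus J)=\ell-1$. Subsets of removable sets are removable. Let $\mu$ be the largest size of a removable set.

Finally, join two points of $T$ when they share a block of some row in $I$. Let $q(I)$ be the number of connected components of this graph. In particular $q(\emptyset)=\ell$.

*Lemma 5.1:* Let $D$ be removable and let $A\subset[m]\setminus D$. Then some removable $J\supset D$ is disjoint from $A$ and has $|J|\ge\nu+\rho(A)-|A|$.

*Proof:* Add rows outside $D$ to $A$, one at a time and each raising $\rho$, until $\rho=\ell-1$. At most $\ell-1-\rho(A)$ rows are added. Let $J$ be the complement of the resulting set. ■

With $D=\emptyset$ this gives
$$\nu\le\mu,\qquad \rho(A)\le|A|+\mu\quad\text{for all }A\subset[m].\tag{V.1}$$

The next lemma limits what can be removed. Its last step specializes generic vectors to the coordinate axes along connected spanning subgraphs. A device of this kind was used for generic projections by Matoušek, Přívětivý and Škovroň [13].

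*Lemma 5.2:* A removable set cannot contain pairwise disjoint sets $J_1,\dots,J_d$ with $q(J_1)=\dots=q(J_d)=1$.

*Proof:* Suppose that the removable set $J$ does, and put $I=[m]\setminus J$. Translate $T$ so that $0\in T$. Let $\Gamma$ be the additive group generated by the numbers $s_l^\top u$ with $l\in I$ and $u\in T$.

The rows in $I$ have $\ell-1$ independent pieces. By Cramer's rule we may scale $c$ so that each $c_t$ is a finite sum with exponents in $\Gamma$.

Let $E$ be a block of a row $i\in J$. Group the terms of $\sum_{t\in E}c_tz^{s_i^\top t}=0$ by the class of $s_i^\top t$ modulo $\Gamma$. Different groups share no monomial, so each group vanishes. By the minimality of $E$ there is only one group. Thus for all $t,t'\in E$ there are integers $a_{lu}$, depending on $i,t,t'$, such that the equation
$$s_i^\top(x_t-x_{t'})=\sum_{l\in I}\sum_{u\in T}a_{lu}\,s_l^\top x_u\tag{V.2}$$
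holds when $x_u=u$ for all $u$.

Regard all the equations (V.2) as a homogeneous linear system in the vectors $x_u\in\mathbb R^d$, $u\neq0$, with $x_0=0$. It has a nonzero solution, so its minors of order $d(\ell-1)$, if any, vanish. They are integer polynomials in the coordinates of the $s_i$, so by genericity they vanish identically. The system therefore keeps a nonzero solution when the $s_i$ are replaced by any vectors at all.

Replace $s_i$ by the $a$-th standard basis vector for $i\in J_a$, and replace all other $s_i$ by zero. Every right side in (V.2) becomes zero. As $q(J_a)=1$, the $a$-th coordinate of $x_u$ does not depend on $u$. This holds for each $a$, and $x_0=0$. So the only solution is zero, a contradiction. ■

We now combine this with information about smaller circuits. Put $C_d=165d^5$.

*Lemma 5.3:* Let $\delta\ge0$. Suppose that every circuit in $\mathbb R^d$ with fewer than $\ell$ columns, for any number of generic rows, has defect at most $\delta$. Then, with $\Delta=\max(0,\delta-\nu)$,
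$$\mu\le C_d+10d\Delta .$$

*Proof:* Write $\kappa=d+1$.

*Step 1: two rank bounds.* We claim that
$$q(I)\ge2\quad\Longrightarrow\quad \rho(I)\ge\frac{q(I)\,|I|}{\kappa}\quad\text{and}\quad\rho(I)\ge2|I|-2\delta.\tag{V.3}$$
This is trivial for $I=\emptyset$. Otherwise let $E$ be a component of the graph of $I$. It is a union of blocks of each row in $I$. So $c|_E$ is a null vector of $\boldsymbol G(I,E)$, and the rows of that matrix, padded with zeros, lie in $R_I$.

Let $h$ be its rank. Lemma 3.1 gives $h\ge|I|/\kappa$. Also $E$ contains a circuit for the rows $I$ with at most $h+1$ columns, and $|E|<\ell$. Hence $h\ge|I|-\delta$. The components are disjoint, so adding these ranks proves (V.3).

*Step 2: chains are short.* A *chain* is a sequence of rows along whose initial segments, starting with the empty one, $q$ strictly decreases. Let $r\ge1$ be the greatest length of a chain. The first $\lfloor r/2\rfloor$ rows of a longest chain have $q\ge r/2+1$. By (V.3) and (V.1),
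$$(r/2+1)\lfloor r/2\rfloor\le\kappa(\mu+r).$$
For $r\ge2$ the left side is at least $r^2/4$. So in every case
$$r^2\le4\kappa(\mu+r).\tag{V.4}$$

*Step 3: a greedy selection.* Put $b=dr$. We claim that every $U\subset[m]$ contains a removable set $D$ with $|D|\le b$ such that
$$H=\{i\in U\setminus D:\ D\cup\{i\}\text{ is removable}\}$$
has $q(H)\ge2$.

Build disjoint chains one after another, and let $D$ be their union at each moment. Whenever some row of the current $H$ lowers the value of $q$ on the current chain, append it. When that value reaches $1$, start a new, empty chain.

By Lemma 5.2 a $d$-th chain never reaches $q=1$. So the process stops with $|D|\le b$, and the current chain then has at least two components. Every block of every row in $H$ lies inside one of these components. Hence $q(H)\ge2$.

*Step 4: many rows remain removable.* Apply Step 3 first to a removable set $U$ of size $\mu$. There $H=U\setminus D$, so we obtain a set $A_0$ with $|A_0|\ge\mu-b$ and $q(A_0)\ge2$.

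Now apply Step 3 to $U=[m]$, and let $D$ and $H$ denote the outcome from here on. The set $A=A_0\setminus D$ has $|A|\ge\mu-2b$ and $q(A)\ge2$. By Lemma 5.1 and (V.3), some removable $J\supset D$ has $|J|\ge\nu+|A|-2\delta$. Since $J\setminus D\subset H$ and $\delta\le\nu+\Delta$,
$$|H|\ge\mu-\nu-2\Delta-3b .$$
Lemma 5.1 with the empty set in place of $A$ likewise gives $|H|\ge\nu-b$. Adding the two bounds,
$$\mu\le2|H|+2\Delta+4b.\tag{V.5}$$

*Step 5: few rows remain removable.* If $i\notin D\cup H$, then $R_i$ is not contained in $R_{[m]\setminus(D\cup\{i\})}$. So if these rows are added to $H$ one at a time, each raises $\rho$. Thus $\rho(H)+m-|D|-|H|\le\ell-1$, which gives
$$\rho(H)\le|H|+b-\nu .$$
By (V.3), $2|H|\le\rho(H)+2\delta$. Together these give $\rho(H)\le2(b+\Delta)$. The other bound in (V.3) now yields $|H|\le\kappa(b+\Delta)$.

Insert this in (V.5). As $d\ge2$,
$$\mu\le(2\kappa+4)(b+\Delta)\le5d(dr+\Delta).$$
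By (V.4), $r\le4\kappa+2\sqrt{\kappa\mu}\le6d+\sqrt{6d\mu}$. Therefore
$$\mu\le30d^3+5d\Delta+\sqrt{150d^5\mu}\le30d^3+5d\Delta+75d^5+\mu/2 .$$
Since $60d^3\le15d^5$, the lemma follows. ■

*Theorem 5.1:* Every circuit in $\mathbb R^d$ has $\nu\le C_d$ and $\mu\le(10d+1)C_d$.

*Proof:* Suppose some circuit has $\nu>C_d$, and take one with the fewest columns. Lemma 5.3 applies with $\delta=C_d$ and $\Delta=0$. It gives $\nu\le\mu\le C_d$, a contradiction. So Lemma 5.3 applies to every circuit with $\delta=C_d$, and then $\Delta\le C_d$. ■

## VI. Spark for generic frequencies in the plane

Now let $d=2$. To reduce the defect to one, we need to know that split rows are rare.

*Lemma 6.1:* There is an absolute constant $L\ge2$ such that every circuit in $\mathbb R^2$ has at most $L$ split rows.

*Proof:* Put $h=42C_2$. By Theorem 5.1 and (V.1), $\rho(A)\le|A|+h/2$ for every $A$. In particular each row has at most $h$ blocks.

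Starting from the empty set, add rows for as long as some row raises $\rho$ by at least two. The final set $A$ satisfies $2|A|\le\rho(A)\le|A|+h/2$. So $R=R_A$ has dimension at most $h$.

For a split row $i$ we have $\dim R_i\ge2$ and $\dim(R+R_i)\le\dim R+1$. Hence there is a nonzero $w_i\in R_i\cap R$. The support of $w_i$ is a union of blocks of row $i$, and on each of them $w_i$ is a nonzero multiple of that row. Let $E_i$ be a largest of these blocks. Then $|\operatorname{supp}w_i|\le h|E_i|$.

List the split rows in order of nondecreasing $|E_i|$. Call a row a *leader* if $w_i$ is outside the span of the earlier vectors. There are at most $h$ leaders. They cut the list into at most $h$ groups, each beginning with a leader. It suffices to bound the size of one group.

Let $a$ be the value of $|E_i|$ at the leader of the group. Let $U$ be the union of the supports of $w_i$ over this leader and all earlier leaders. Then $|U|\le h^2a$, and every row $i$ of the group has $E_i\subset U$ and $|E_i|\ge a$.

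Suppose first that $a\le h$, so that $|U|\le h^3$. By Lemma 3.1, a given $E\subset U$ is a block of at most $3|E|$ rows. So the group has at most $3h^32^{h^3}$ rows.

Suppose next that $a>h$. Any $V\subset U$ with $|V|=h+1$ supports a nonzero vector $y$ annihilated by $R$. If $V\subset E_i$, then row $i$ annihilates $y$, because $w_i$ does. By Lemma 3.1 this happens for at most $3h$ rows. Counting the pairs $(i,V)$ with $V\subset E_i$ bounds the size of the group by
$$3h\binom{h^2a}{h+1}\Big/\binom{a}{h+1}\le3h\big(h^2(h+1)\big)^{h+1}.$$
Both bounds are absolute constants. ■

The next lemma treats columns on a line, and small sets of rows on many columns.

*Lemma 6.2:*

(i) Let $E\subset\mathbb R^2$ lie on a line with direction $v$. At most one pair $\{i,l\}$ of distinct rows has $s_i^\top v=s_l^\top v$. After either row of this pair, if it exists, is deleted, every square submatrix of $\boldsymbol G([m],E)$ is nonsingular.

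(ii) If $E\subset\mathbb R^2$ is not collinear and $|E|>|I|^3$, then the rows of $\boldsymbol G(I,E)$ are independent.

*Proof:* (i) Distinct pairs of generic points have nonparallel differences, which proves the first claim. Write the points of $E$ as $t_0+b_jv$ and put $a_i=s_i^\top v$. After scaling and reordering, a remaining square submatrix is $[z^{a_ib_j}]$ with both sequences strictly increasing. By the rearrangement inequality, the diagonal term of its determinant has larger degree than every other term.

(ii) Suppose $\sum_{i\in I}u_iz^{s_i^\top t}=0$ for all $t\in E$, with the $u_i$ not all zero. Shrinking $I$, assume that all $u_i\neq0$, so $|I|\ge2$. Comparing degrees, each $t\in E$ lies on one of the lines
$$(s_i-s_l)^\top t=\deg u_l-\deg u_i,\qquad i,l\in I,\ i\ne l .$$
The line of some pair $\{i,l\}$ contains at least $|I|$ points of $E$. On those points rows $i$ and $l$ are proportional, while by (i) the rows in $I\setminus\{l\}$ are independent. Since all coefficients are nonzero, this forces $I=\{i,l\}$. There is then only one line, and it contains $E$, a contradiction. ■

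*Theorem 6.1:* Let $m\ge m_0:=3L^3$. Then for every set $E$ of $m-1$ points of $\mathbb R^2$, the columns of $\boldsymbol G([m],E)$ are independent.

*Proof:* We must show that every circuit $T$ has $\ell\ge m$, that is, $\nu\le1$. If $T$ is collinear, Lemma 6.2(i) gives $\ell-1\ge\min(m-1,\ell)$, and we are done.

Otherwise let $Z$ be the set of split rows. Lemma 3.1 gives $m\le3(\ell-1)$, so $\ell>L^3\ge|Z|^3$. By Lemma 6.2(ii), $\rho(Z)\ge|Z|$. Lemma 5.1 with $D=\emptyset$ and $A=Z$ then gives a removable set of at least $\nu$ rows, none of them split. Each such row $i$ has $q(\{i\})=1$. By Lemma 5.2 there cannot be two of them, so $\nu\le1$. ■

## VII. Spark on the DFT grid

It remains to pass from generic frequencies to $\mathbb Z_N^d$. Put
$$P(d,m)=(2dm)^{dm}\,m^{2dm^2}.$$
For $m\ge4$ we have $P(2,m)\le m^{5m^2}$.

*Lemma 7.1:* Let $1\le\ell<m$. Suppose that $\boldsymbol G([m],E)$ has independent columns for every set $E$ of $\ell$ points of $\mathbb R^d$. Suppose also that every prime factor of $N$ exceeds $P=P(d,m)$. Then $\sigma_d(m,N)>\ell$. If $N$ is prime, then $m$ independent uniform points of $\mathbb Z_N^d$ are distinct and give spark greater than $\ell$ with probability at least $1-P/N$.

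*Proof:* Let $X_1,\dots,X_m$ be $d$-vectors of indeterminates. For each pair of injections $\alpha,\beta:[\ell]\to[m]$, consider the linear form
$$\sum_{j=1}^{\ell}\big(X_{\alpha(j)}-X_{\beta(j)}\big)^\top x_j\tag{VII.1}$$
in the coordinates of $x_1,\dots,x_\ell$. These forms are the rows of a matrix $\boldsymbol M(X)$ with at most $m^{2m}$ rows and at most $dm$ columns.

This matrix has at most $2^{dm}m^{2dm^2}$ minors. Each has degree at most $dm$ and integer coefficients of size at most $(2dm)^{dm}$. Let $\Phi$ be the product of the minors that are not identically zero. Then $\deg\Phi\le P$, and $\Phi$ is a nonzero polynomial modulo every prime $p>P$.

By the Schwartz–Zippel lemma, $\Phi$ vanishes on at most a fraction $P/p$ of $\mathbb Z_p^{dm}$. By the Chinese remainder theorem, there is an $S=(\boldsymbol k_1,\dots,\boldsymbol k_m)$ for which $\Phi(S)$ is a unit modulo $N$. We show that every such $S$ works, which proves both assertions. Its points are distinct, because the coordinates of $X_i-X_l$ are entries of $\boldsymbol M$.

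Suppose that distinct columns $\boldsymbol n_1,\dots,\boldsymbol n_\ell$ of $\boldsymbol W_N^{(d)}(S)$ are dependent. Let $\boldsymbol M'(X)$ consist of the forms (VII.1) that vanish modulo $N$ at $X=S$, $x_j=\boldsymbol n_j$.

We claim that the real system $\boldsymbol M'(s_1,\dots,s_m)\,x=0$ has a solution $(t_1,\dots,t_\ell)$ with distinct $t_j$. If not, then its solution space lies in $\{x_j=x_l\}$ for some fixed $j\ne l$, since a real vector space is not a finite union of proper subspaces. By genericity, each coordinate of $x_j-x_l$ then lies in the row space of $\boldsymbol M'(X)$ over $\mathbb Q(X)$. By Cramer's rule, multiplying it by a suitable nonzero minor gives a $\mathbb Z[X]$-combination of those rows. That minor is a unit at $S$, so $\boldsymbol n_j=\boldsymbol n_l$ in $\mathbb Z_N^d$. This contradiction proves the claim.

Now fix any $\ell$ rows. Their minor on the dependent columns is
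$$\sum_\alpha\operatorname{sgn}(\alpha)\,\omega^{e(\alpha)}=0,\qquad e(\alpha)=\sum_j\boldsymbol k_{\alpha(j)}^\top\boldsymbol n_j\in\mathbb Z_N,$$
where $\alpha$ runs over the bijections onto those rows. Every integer $1\le a\le\ell!$ is coprime to $N$, so by Galois conjugation the identity also holds with $\omega^a$ in place of $\omega$. A Vandermonde determinant then shows that the signs sum to zero on each level set of $e$. (This is a special case of Mann's theorem [14].)

If $e(\alpha)=e(\beta)$, the form (VII.1) belongs to $\boldsymbol M'$, and so $\sum_js_{\alpha(j)}^\top t_j=\sum_js_{\beta(j)}^\top t_j$. The same cancellations therefore occur in the corresponding minor of $\boldsymbol G([m],\{t_1,\dots,t_\ell\})$. All its $\ell\times\ell$ minors vanish, contrary to the hypothesis. ■

We can now state the main result.

*Theorem 7.1:*

(i) If $m\ge m_0$ and every prime factor of $N$ exceeds $m^{5m^2}$, then
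$$\sigma_2(m,N)=m .$$
If $N$ is moreover prime, then $m$ independent uniformly chosen rows have spark $m$ with probability at least $1-m^{5m^2}/N$.

(ii) If $m\ge d\ge2$ and every prime factor of $N$ exceeds $P(d,m)$, then
$$m+1-165d^5\le\sigma_d(m,N)\le m+2-d .$$

*Proof:* The upper bounds are Theorem 4.1(i). For (i), apply Theorem 6.1 and Lemma 7.1 with $\ell=m-1$. In (ii) the lower bound is trivial if $m\le C_d$. Otherwise Theorem 5.1 shows that every circuit has more than $m-C_d$ columns, and Lemma 7.1 applies with $\ell=m-C_d$. ■

*Corollary 7.1:* Let $m=2k+1\ge m_0$.

(i) If every prime factor of $N$ exceeds $m^{5m^2}$, then the least number of fixed DFT samples that distinguish all $k$-sparse $N\times N$ images is $2k+1$.

(ii) For every $N>m^{5m^2}$ there is a $Q$ with $N\le Q\le2N$ such that $2k+1$ samples of the zero-padded $Q\times Q$ DFT distinguish all such images. Doing so with $2k$ samples of a zero-padded DFT requires $Q\ge N^2/(2k-1)$.

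*Proof:* (i) Theorem 7.1(i) gives $2k+1$ rows of spark $2k+1$. By Theorem 4.1(i), $2k$ rows have spark at most $2k$, and deleting rows cannot raise the spark.

(ii) Take a prime $Q$ between $N$ and $2N$ and apply (i). The last claim is Theorem 4.1(ii). ■

A full spark line in [1] corresponds to $Q=MN\ge N^2$. Part (ii) shows that no pattern of $2k$ samples lowers $Q$ below $N^2/(2k-1)$. In the range of the corollary, one further sample brings $Q$ down to at most $2N$.

## VIII. Conclusion

For large $m$, and on grids whose prime factors are large enough in terms of $m$, the 2-D DFT has $m$ rows that miss full spark by exactly one. The coincidence of two rows on a line of columns thus accounts for the entire unavoidable loss. In dimension $d$, on such grids, the loss is bounded in terms of $d$ alone. On power-of-two grids it can be about half.

Three questions remain. The first is whether Theorem 7.1(i) holds for all $m\ge2$. The second is whether the upper bound $m+2-d$ is attained for $d\ge3$ and large $m$. The third is how large a prime $N$ must be. For prime $N\ge m\ge3$, spark $m$ requires the differences of the samples to be pairwise nonparallel, so $N+1\ge\binom m2$. We do not know whether some polynomial in $m$ suffices.
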